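# Statistical analysis of the entire limiting cluster size distribution: functional limit theorems for blocks estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bücher and Jennessen proved joint asymptotic normality of finitely many coordinates of their disjoint and sliding blocks estimators for the limiting cluster size distribution of a stationary time series. Limit theorems for the entire estimated distribution are obtained here. If the strong mixing coefficients are summable, a central limit theorem holds in $r$-variation for every $r>1$ and every intermediate block sequence, without a tail condition. For the total variation norm, $r=1$, we give necessary and sufficient conditions for the central limit theorem to hold along some block sequence, and along all of them. It can hold even when it fails for the empirical distribution of independent, directly observed cluster sizes. Simultaneous confidence regions follow.

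*Key words:* block maxima, clusters of extremes, functional central limit theorem, strong mixing, total variation.

## 1. Introduction

Exceedances of a high threshold by a stationary time series tend to arrive in groups. Their point process typically has a compound Poisson limit (Hsing et al., 1988), which is determined by the extremal index $\theta$ and the limiting cluster size distribution $\pi$. Many questions concern $\pi$ as a whole, for instance whether it agrees with the prediction of a model, or how accurately all probabilities $\pi(A)$ can be estimated at once.

Estimators for the individual probabilities $\pi(m)$ were analyzed by Hsing (1991), Robert (2009) and Cissokho and Kulik (2020). The closest earlier work is Bücher and Jennessen (2020), cited as BJ. Their estimators need only a block size, and their main theorems give asymptotic normality of the first $m$ coordinates, with $m$ fixed.

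Functional limit theorems for cluster statistics at deterministic thresholds are available under beta-mixing (Drees and Rootzén, 2010; Chen and Kulik, 2023). The estimators of BJ, however, are nonlinear transforms of sequence-valued U-statistics. The results of Dehling and Wendler (2010) on strongly mixing data and of Bücher and Staud (2023) on block maxima treat real-valued kernels. We know of no limit theorem for the entire estimator.

This paper supplies one, and improves the theorems of BJ in three respects.

1. Convergence holds in $r$-variation for every $r>1$, and hence in $\ell^r$ and in the Kolmogorov distance. In total variation, at most a factor $\sqrt{\log}$ is lost, and this bound cannot be improved.
2. The central limit theorem in total variation is characterized. The criterion is not a property of $\pi$ alone. It follows from an $x\log^{1+\delta}x$ moment bound on the number of exceedances if $\delta>0$, but not if $\delta=0$.
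3. Summable strong mixing coefficients suffice, whatever the block sequence. For the tail mixing coefficients used by BJ, the required exponent drops from $\eta>2$ to $\eta>1$. Their beta-mixing assumption and their assumption on the smallest block maximum are removed.

The estimators are recalled in Section 2, and the assumptions are stated in Section 3. Section 4 contains the main results, and Section 5 gives examples showing their sharpness. The main proofs are in Section 6. They rest on a linearization in total variation, proved in Section 7. Auxiliary lemmas and the proofs for the examples are in the appendices.

## 2. Mathematical preliminaries and the estimators

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with continuous c.d.f. $F$, and put $U_t=F(X_t)$. For $\tau>0$ and Borel sets $A\subset(0,1]$, let
$$N_n^{(\tau)}(A)=\sum_{t=1}^n1(t/n\in A,\ U_t>1-\tau/n).$$
Under the conditions below, $N_n^{(\tau)}$ converges to a compound Poisson process $N^{(\tau)}$ with intensity $\theta\tau$ and compounding distribution $\pi$.

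Sequences are indexed by $\mathbb N_{\ge0}$. Convolution is denoted by $*$, and its unit by $\delta_0$. The law of $N^{(\tau)}((0,1])$ is $p^{(\tau)}=e^{-\theta\tau}\sum_{j\ge0}(\theta\tau)^j\pi^{*j}/j!$. With $H(\tau)=1-e^{-\theta\tau}$, the starting point of BJ is the identity
$$\bar p:=\int p^{(\tau)}\,dH(\tau)=\sum_{j\ge0}2^{-j-1}\pi^{*j}.$$
Equivalently, $\bar p*g=\delta_0$, where $g=2\delta_0-\pi$.

A *block sequence* is any sequence of integers $b=b_n\to\infty$ with $k=k_n=\lfloor n/b_n\rfloor\to\infty$. Put $B_t=(U_t,\dots,U_{t+b-1})$. For $x,y\in[0,1]^b$ and $\tau\ge0$, let
$$z(x)=b(1-\max_tx_t),\qquad N_x(\tau)=\sum_{t=1}^b1(x_t>1-\tau/b),\qquad h_m(x,y)=1\{N_x(z(y))=m\}.$$
Thus $h_m(x,y)$ indicates that exactly $m$ entries of $x$ exceed the maximum of $y$. Almost surely, $h_m(B_t,B_{t'})$ can be computed from the observations without knowing $F$.

Let $D_n^{\rm db}$ consist of the ordered pairs of distinct elements of $\{1,b+1,\dots,(k-1)b+1\}$. Let $D_n^{\rm sb}$ consist of the pairs $(t,t')\in\{1,\dots,n-b+1\}^2$ with $|t-t'|\ge b$. For ${\rm mb}\in\{{\rm db},{\rm sb}\}$ (disjoint or sliding blocks), set
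$$\hat{\bar p}^{\rm mb}_n(0)=\tfrac12,\qquad \hat{\bar p}^{\rm mb}_n(m)=\frac1{|D_n^{\rm mb}|}\sum_{(t,t')\in D_n^{\rm mb}}h_m(B_t,B_{t'}),\quad m\ge1 .$$
The estimator $\hat\pi_n^{\rm mb}$ is the unique solution of $\hat{\bar p}_n^{\rm mb}*(2\delta_0-\hat\pi_n^{\rm mb})=\delta_0$. This is the recursion (2.7) of BJ.

Let $Z_b=z(B_1)$, with continuous c.d.f. $H_b$, and let $\varphi_{b,m}(\tau)=\mathbb P(N_{B_1}(\tau)=m)$. The two projections of the kernel are
$$T_m(x)=\int1\{N_x(\tau)=m\}\,dH_b(\tau),\qquad S_m(x)=\varphi_{b,m}(z(x)).$$
Both $T=(T_m)_m$ and $S=(S_m)_m$ are probability vectors on $\{0,\dots,b\}$. They have the common mean $\bar p_b=\mathrm E\,T(B_1)=\mathrm E\,S(B_1)$. Since $T_0+S_0=1$, we have $\bar p_b(0)=1/2$. The pre-asymptotic version $\bar\pi_b$ of $\pi$ is defined by $\bar p_b*(2\delta_0-\bar\pi_b)=\delta_0$.

For $r\in[1,\infty]$, the $r$-variation norm of the partial sums of a sequence $x$ is
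$$\|x\|_{(r)}=\sup\Big(\sum_i\Big|\sum_{m\in J_i}x(m)\Big|^r\Big)^{1/r}.$$
The supremum is over finite families of disjoint finite intervals $J_i$, with the usual modification for $r=\infty$. These norms decrease in $r$. Each dominates the $\ell^r$-norm and the Kolmogorov norm $\sup_j|\sum_{m\le j}x(m)|$.

Write $1_{>M}x$ for $x$ with the coordinates $m\le M$ set to zero. Let $V_r$ be the separable Banach space of sequences with $\|1_{>M}x\|_{(r)}\to0$ as $M\to\infty$. Then $V_1=\ell^1$, whose norm $\|\cdot\|_1$ is the total variation norm. Right shifts are isometries, so convolution with $y\in\ell^1$ maps $V_r$ into itself, and
$$\|y*x\|_{(r)}\le\|y\|_1\|x\|_{(r)}.\tag{2.1}$$

## 3. Regularity conditions

Let $\alpha(\ell)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(U_t:t\le0)$ and $A'\in\sigma(U_t:t\ge\ell)$. Define $\alpha_\varepsilon(\ell)$ in the same way from the variables $U_t1(U_t>1-\varepsilon)$.

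**Condition 3.1.**

(i) The time series has extremal index $\theta\in(0,1]$ and limiting cluster size distribution $\pi$. For $\tau\ge\tau'>0$, the pair $(N_n^{(\tau)},N_n^{(\tau')})$ converges weakly to a bivariate compound Poisson process $(N^{(\tau)},N^{(\tau')})$ with intensity $\theta\tau$ and a compounding distribution that depends only on $\tau'/\tau$.

(ii) $\sum_{\ell\ge1}\alpha(\ell)<\infty$.

Part (i) is Condition 3.1(i) of BJ. Their mixing assumption concerns the smaller coefficients $\alpha_\varepsilon$, and is covered in Corollary 4.4.

No bias condition is needed when the estimator is centered at $\bar\pi_b$. By (2.1) and (6.4) below, $\bar\pi_b$ may be replaced by $\pi$ in every convergence statement in $V_r$ provided that
$$\sqrt{k_n}\,\|\bar p_{b_n}-\bar p\|_{(r)}\to0.\tag{3.1}$$
Since $\|\bar p_b-\bar p\|_1\to0$ (Lemma A.3), this holds whenever $k_n$ grows slowly enough. For finitely many coordinates, the coordinatewise version of (3.1) suffices. That version is Condition 3.1(iv) of BJ.

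## 4. Main results

Throughout, ${\rm mb}\in\{{\rm db},{\rm sb}\}$ and
$$s_n^{\rm mb}=\sqrt{k_n}(\hat{\bar p}_n^{\rm mb}-\bar p_{b_n}),\qquad v_n^{\rm mb}=\sqrt{k_n}(\hat\pi_n^{\rm mb}-\bar\pi_{b_n}).$$
We shall see that $\hat\pi_n^{\rm mb}$ and $v_n^{\rm mb}$ lie in $\ell^1$ with probability tending to one. The exceptional event is ignored in statements on weak convergence.

To describe the limit, extend the compound Poisson processes to the real line and write $N_\xi^{(\tau)}=N^{(\tau)}((\xi,\xi+1])$. For $j,j'\ge1$, define
$$\psi_j(\tau,i)=\theta e^{-\theta\tau}1(i=j)+\partial_\tau p^{(\tau)}(j)\,1(i=0),$$
$$c_{j,j'}(\xi)=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}\big(\psi_j(\tau,N_0^{(\tau)}),\psi_{j'}(\tau',N_\xi^{(\tau')})\big)\,d\tau\,d\tau',$$
$$d^{\rm db}_{j,j'}=c_{j,j'}(0),\qquad d^{\rm sb}_{j,j'}=\int_{-1}^1c_{j,j'}(\xi)\,d\xi .$$
These are the covariances (4.2) and (4.3) of BJ, rewritten by means of $p^{(Z)}(j)=\int_0^Z\partial_\tau p^{(\tau)}(j)\,d\tau$. Let $s^{\rm mb}$ be a centered Gaussian sequence with covariances $d^{\rm mb}_{j,j'}$ and $s^{\rm mb}(0)=0$. Put $v^{\rm mb}=g*g*s^{\rm mb}$.

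**Theorem 4.1.** *Under Condition 3.1, the following holds for every block sequence.*

*(a) For every $r\in(1,\infty]$, we have $s_n^{\rm mb}\overset d\to s^{\rm mb}$ and $v_n^{\rm mb}\overset d\to v^{\rm mb}$ in $V_r$.*

*(b) $\|v_n^{\rm mb}\|_1=O_{\mathbb P}\big(\sqrt{\log(b_n\wedge k_n)}\big)$.*

The case $r=1$ is governed by
$$\kappa_b^{\rm db}(m)=\mathrm E\big[T_m(B_1)^2\big],\qquad\kappa_b^{\rm sb}(m)=\mathrm E\Big[\Big(\frac1b\sum_{t=1}^bT_m(B_t)\Big)^2\Big].$$
The first quantity is the probability that a block exceeds each of the maxima of two further independent blocks exactly $m$ times. By Jensen's inequality and $0\le T_m\le1$, we have $\kappa_b^{\rm sb}\le\kappa_b^{\rm db}\le\bar p_b$. By Lemma A.3, the limits as $b\to\infty$ are
$$\kappa^{\rm db}(m)=K_m(0),\qquad\kappa^{\rm sb}(m)=\int_{-1}^1(1-|\xi|)K_m(\xi)\,d\xi,$$
where $K_m(\xi)=\iint\mathbb P(N_0^{(\tau)}=N_\xi^{(\tau')}=m)\,dH(\tau)\,dH(\tau')$.

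**Theorem 4.2.** *Suppose that Condition 3.1 holds.*

*(a) If $\sum_{m\ge1}\sqrt{\kappa^{\rm mb}(m)}=\infty$, then, for every block sequence, $\|v_n^{\rm mb}\|_1$ and $\sqrt{k_n}\|\hat\pi_n^{\rm mb}-\pi\|_1$ tend to infinity in probability.*

*(b) If $\sum_{m\ge1}\sqrt{\kappa^{\rm mb}(m)}<\infty$, then there is a nondecreasing function $\omega(b)\to\infty$ such that $v_n^{\rm mb}$ and $\sqrt{k_n}(\hat\pi_n^{\rm mb}-\pi)$ converge weakly to $v^{\rm mb}$ in $\ell^1$ for every block sequence with $k_n\le\omega(b_n)$.*

*(c) The convergence $v_n^{\rm mb}\overset d\to v^{\rm mb}$ in $\ell^1$ holds for every block sequence if and only if*
$$\lim_{M\to\infty}\limsup_{b\to\infty}\sum_{m>M}\sqrt{\kappa_b^{\rm mb}(m)}=0.\tag{4.1}$$

The theorem therefore decides whether the central limit theorem in total variation holds for no block sequence, for some but not all, or for all. In the intermediate case we do not characterize the individual sequences for which it holds. Both criteria have simple sufficient conditions.

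**Corollary 4.3.** *Suppose that Condition 3.1 holds.*

*(a) If $\sum_m\sqrt{\pi(m)}<\infty$, then Theorem 4.2(b) applies.*

*(b) Relation (4.1) holds if, for some $\delta>0$,*
$$\sup_b\mathrm E\,\Phi_\delta\big(N_b^{(1)}((0,1])\big)<\infty,\qquad\Phi_\delta(x)=x\log^{1+\delta}(e+x).\tag{4.2}$$

Bounded second moments imply (4.2). They follow from Condition 2.1(iv) of Berghaus and Bücher (2018), which is verified there for max-autoregressive and squared ARCH models.

**Corollary 4.4.** *Suppose that Condition 3.1(i) holds and that $\alpha_\varepsilon(\ell)=O(\ell^{-\eta})$ for some $\varepsilon\in(0,1)$ and $\eta>1$. Then the conclusions of Theorem 4.1 hold for every block sequence with $k_n=O(b_n^\eta)$.*

Projecting onto finitely many coordinates and adding the coordinatewise bias condition gives Theorems 4.1 and 4.2 and Corollary 4.3 of BJ. Their Condition 3.1(iii), their small-block sequence and their beta-mixing assumption are not needed.

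The last result compares the two estimators and provides confidence regions by subsampling (Politis and Romano, 1994). Choose integers $q_n\to\infty$ with $q_n=o(k_n)$, and put $n'=\lfloor n/q_n\rfloor$ and $k'=\lfloor n'/b_n\rfloor$. Compute $\hat\pi^{\rm mb}_{n,i}$ from $X_{(i-1)n'+1},\dots,X_{in'}$, with the same block size $b_n$. For $a\in(0,1)$, let $\hat c_n$ be the empirical $(1-a)$-quantile of
$$\sqrt{k'}\,\|\hat\pi_{n,i}^{\rm mb}-\hat\pi_n^{\rm mb}\|_{(r)},\qquad i=1,\dots,q_n.$$

**Corollary 4.5.** *Suppose that Condition 3.1 holds.*

*(a) For all $r\in[1,\infty]$ and $x\ge0$, we have $\mathbb P(\|v^{\rm sb}\|_{(r)}\le x)\ge\mathbb P(\|v^{\rm db}\|_{(r)}\le x)$.*

*(b) If $r>1$, or if $r=1$ and (4.1) holds, then for every block sequence*
$$\mathbb P\big(\sqrt{k_n}\,\|\hat\pi_n^{\rm mb}-\bar\pi_{b_n}\|_{(r)}\le\hat c_n\big)\to1-a .$$
*Under (3.1), the same holds with $\pi$ in place of $\bar\pi_{b_n}$.*

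## 5. Examples

Let $W$ be uniform on $(0,1)$, and let $\Lambda\ge1$ be an integer-valued random variable. A *flat cycle* consists of $\Lambda$ copies of $1/W$. A *rising cycle* consists of the values $j/(\Lambda W)$, $j=1,\dots,\Lambda$. Concatenate i.i.d. cycles, and let $(X_t)$ be the stationary version of the resulting regenerative process.

In the first two models, $\pi$ is any nonincreasing probability mass function on $\mathbb N_{\ge1}$ with finite mean. Further, $L$ is independent of $W$, and $\Lambda=L$ if $L\le\log(1/W)$, while $\Lambda=1$ otherwise.

- **Model A.** The cycles are flat and $L\sim\pi$.
- **Model B.** The cycles are rising and $\mathbb P(L=l)=l\{\pi(l)-\pi(l+1)\}$.
- **Model C.** The cycles are flat, and $\mathbb P(\Lambda=l\mid W)=\{l^2\log(1/W)\}^{-1}$ for $2\le l\le W^{-1/2}$. The remaining mass is at $l=1$.

**Theorem 5.1.** *All three models satisfy Condition 3.1. The limiting cluster size distribution is $\pi$ in Models A and B, and the point mass at $1$ in Model C. For both estimators:*

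*(a) In Model A, $\sum_m\sqrt{\kappa^{\rm mb}(m)}<\infty$ if and only if $\sum_m\sqrt{\pi(m)}<\infty$. If $\sum_m\Phi_0(m)\pi(m)<\infty$, then (4.2) holds with $\delta=0$.*

*(b) In Model B, (4.1) always holds.*

*(c) In Model C, Theorem 4.2(b) applies, but there is a block sequence for which $\|v_n^{\rm mb}\|_1$ is not $o_{\mathbb P}(\sqrt{\log b_n})$.*

Model C shows that Theorem 4.1(b) is sharp and that the intermediate case of Theorem 4.2 occurs.

**Example 5.2.** Let $\pi(m)$ be proportional to $\{m\log(m+2)\log\log(m+20)\}^{-2}$. Then $\sum\Phi_0(m)\pi(m)<\infty$ and $\sum\sqrt{\pi(m)}=\infty$.

In Model A, the central limit theorem in $\ell^1$ fails for every block sequence. Hence neither $r=1$ in Theorem 4.1(a) nor $\delta=0$ in Corollary 4.3(b) is admissible. In Model B, with the same $\pi$, it holds for every block sequence.

For comparison, the empirical distribution of i.i.d. draws from $\pi$ satisfies the central limit theorem in $\ell^1$ only if $\sum\sqrt{\pi(m)}<\infty$. This is the Borisov–Durst theorem (Dudley, 1999, Section 7.3). The blocks estimator can do better because it averages over thresholds, and the size of a rising cluster changes with the threshold.

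## 6. Proofs of the main results

We omit the index mb. Constants $C$ may depend on the law of the time series and on fixed parameters such as $r$, but not on $b$, $k$ or truncation levels. The convergence proofs use only $b\to\infty$ and $k\to\infty$. They therefore apply along any sequence of sample and block sizes with these properties.

For $i\in\mathbb Z$, let $\mu_i$ be the point mass at $B_{(i-1)b+1}$ in the disjoint case, and the empirical measure of $B_{(i-1)b+1},\dots,B_{ib}$ in the sliding case. In both cases $\mu_i$ depends only on the $U_t$ with $(i-1)b<t<(i+1)b$. Let $P$ be the law of $B_1$, and set
$$P_n=\frac1k\sum_{i=1}^k\mu_i,\qquad\mathbb G_n=\sqrt k(P_n-P),\qquad L_n=\mathbb G_n(T+S).$$
Note that $\kappa_b(m)=\mathrm E(\mu_1T_m)^2$ and $L_n(0)=0$.

All errors due to mixing will be expressed through
$$e_b=b\sum_{i\ge1}\alpha(ib)+b\sum_{j\ge1:\,3^j\le b}27^{1-j}\alpha(l_j),\qquad l_j=\lfloor b/3^j\rfloor .$$
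The first term is at most $2\sum_{\ell>b/2}\alpha(\ell)$. The second is at most $54\sum_j9^{-j}l_j\alpha(l_j)$. Since $\alpha$ is monotone and summable, $\ell\alpha(\ell)\to0$, and so $e_b\to0$ by dominated convergence.

Theorem 7.1 shows that $\mathrm E\|s_n-L_n\|_1\to0$. Lemma A.3 shows that the finite-dimensional distributions of $L_n$ converge to those of $s$. Consequently, for any $r\in[1,\infty]$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm E\|1_{>M}L_n\|_{(r)}=0\quad\Longrightarrow\quad s_n\overset d\to s\ \text{ in }V_r.\tag{6.1}$$
Indeed, Fatou's lemma for finitely many coordinates and monotone convergence give $\mathrm E\|1_{>M}s\|_{(r)}\to0$, so $s\in V_r$ almost surely. The convergence follows by approximating $L_n$ and $s$ by their first $M$ coordinates.

For $0\le M<M'\le\infty$, we also have
$$\mathrm E\|1_{>M}L_n\|_1\le3\sum_{M<m\le M'}\sqrt{\kappa_b(m)}+C\Big\{\frac1{\sqrt{M+1}}+\sqrt{e_b}+\frac{\sqrt k}{M'}\Big\}.\tag{6.2}$$
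This follows from Lemma A.4(b) and (c), except for the terms $\mathbb G_nT_m$ with $m>M'$. For those, use $\mathrm E|\mathbb G_nT_m|\le2\sqrt k\,\bar p_b(m)$ and (A.2).

**Proof of Theorem 4.1.** Take $M=0$ and $M'=k$ in (6.2). By the Cauchy–Schwarz inequality and (A.2),
$$\sum_{m=1}^k\sqrt{\kappa_b(m)}\le\Big(\sum_mm\bar p_b(m)\Big)^{1/2}\Big(\sum_{m=1}^{b\wedge k}\frac1m\Big)^{1/2}\le C\sqrt{\log(b\wedge k)}.$$
Thus $\|s_n\|_1=O_{\mathbb P}(\sqrt{\log(b\wedge k)})$. Together with Lemma A.3, this gives $\hat{\bar p}_n\to\bar p$ in $\ell^1$, in probability.

We invert in a convolution algebra, as is customary in decompounding (see Buchmann and Grübel, 2003). The invertible elements of the Banach algebra $\ell^1$ form an open set containing $\bar p$, and inversion is continuous on it. Hence $g_b=2\delta_0-\bar\pi_b$ and $\hat g_n=2\delta_0-\hat\pi_n$ converge to $g$ in $\ell^1$, the latter in probability. The definitions give
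$$v_n=g_b*\hat g_n*s_n,\qquad s_n=\bar p_b*\hat{\bar p}_n*v_n,\tag{6.3}$$
$$\bar\pi_b-\pi=g_b*g*(\bar p_b-\bar p),\qquad\hat{\bar p}_n-\bar p=\bar p*\hat{\bar p}_n*(\hat\pi_n-\pi).\tag{6.4}$$
Part (b) follows. By (2.1), (6.3) and Slutsky's lemma, $s_n\overset d\to s$ and $v_n\overset d\to v$ are equivalent in every $V_r$, $r\ge1$.

For $1<r<2$, summing the bounds of Lemma A.4(a) verifies the hypothesis of (6.1). Larger $r$ follow from the monotonicity of the norms. ∎

**Proof of Theorem 4.2.** (a) By Lemma A.4(b) and (c),
$$\sum_{m=1}^M\|L_n(m)\|_{L^2}\ge\sum_{m=1}^M\sqrt{\kappa_b(m)}-C .$$
Let $n\to\infty$, using Lemma A.3, and then $M\to\infty$. This gives $\sum_m\sqrt{d_{m,m}}=\infty$.

We claim that $\|s_n+x_n\|_1\to\infty$ in probability for any deterministic sequences $x_n$. Otherwise there are $K<\infty$ and $\delta>0$ such that $E_n=\{\|s_n+x_n\|_1\le K\}$ has probability at least $\delta$ along a subsequence. If $d_{m,m}>0$, the c.d.f. of $s_n(m)$ converges uniformly to that of $\mathcal N(0,d_{m,m})$. Hence, eventually,
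$$\mathbb P\big(|s_n(m)+x_n(m)|\le\delta\sqrt{d_{m,m}}/2\big)\le\delta/2 .$$
For fixed $M$ and large $n$ in the subsequence, it follows that
$$K\ge\sum_{m=1}^M\mathrm E\big[|s_n(m)+x_n(m)|1_{E_n}\big]\ge\frac{\delta^2}4\sum_{m=1}^M\sqrt{d_{m,m}} .$$
This is impossible for large $M$. Apply the claim with $x_n=0$ and with $x_n=\sqrt k(\bar p_b-\bar p)$. Then use (6.3), (6.4) and $\|\hat{\bar p}_n\|_1\le3/2$.

(b) By Lemma A.3 and a diagonal argument, there are nondecreasing integers $\omega(b)\to\infty$ with
$$\sum_{m=1}^{\omega(b)}\big|\sqrt{\kappa_b(m)}-\sqrt{\kappa(m)}\big|+\sqrt{\omega(b)}\,\|\bar p_b-\bar p\|_1\to0 .$$
If $k\le\omega(b)$, then (3.1) holds with $r=1$. Moreover, (6.2) with $M'=\omega(b)$ verifies the hypothesis of (6.1).

(c) Sufficiency follows from (6.1) and (6.2) with $M'=\infty$. For necessity, use the notation of Lemma A.4(c) and put
$$\Sigma_{b,M}=\sum_{m>M}\big\{\sqrt{\kappa_b(m)}-3\bar p_b(m)-\zeta_b(m)\big\}.$$
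Fix $b$ and $M$ with $\Sigma_{b,M}>0$, and let $k\to\infty$. Normalized sums of a bounded stationary sequence with summable strong mixing coefficients converge to a possibly degenerate normal law, and their variances converge (Ibragimov and Linnik, 1971, Theorem 18.5.4). So $\mathbb G_nT$ converges to a centered Gaussian vector $G$ in $\mathbb R^{b+1}$.

By Lemma A.4(c), $\sigma:=\sum_{m>M}\|G(m)\|_{L^2}\ge\Sigma_{b,M}$. The variable $Y=\|1_{>M}G\|_1$ satisfies $\mathrm EY\ge0.79\,\sigma$ and $\mathrm EY^2\le\sigma^2$. The Paley–Zygmund inequality gives $\mathbb P(Y>\sigma/3)\ge(0.79-1/3)^2>1/5$. Therefore
$$\mathbb P\big(\|1_{>M}\mathbb G_nT\|_1>\Sigma_{b,M}/3\big)>1/5\qquad\text{for all large }k.\tag{6.5}$$

Suppose that (4.1) fails. By (A.2) and Lemma A.4(c), there are $M_i\to\infty$ and $b^{(i)}\uparrow\infty$ with $\inf_i\Sigma_{b^{(i)},M_i}>0$. Choose increasing $n_i\ge ib^{(i)}$ so large that (6.5) holds for $(n_i,b^{(i)},M_i)$. Set $b_n=b^{(i)}$ for $n_i\le n<n_{i+1}$. This is a block sequence.

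By Lemma A.4(b) and Theorem 7.1, $\|1_{>M_i}s_{n_i}\|_1$ does not tend to zero in probability. Hence $(s_n)$ is not tight in $\ell^1$, and $v_n\overset d\to v$ fails. ∎

**Proof of Corollary 4.3.** (a) The functional $Q(x)=\sum_m|x(m)|^{1/2}$ is subadditive, and submultiplicative under convolution. Choose $R$ so that $\pi''=1_{>R}\pi$ has $Q(\pi'')\le1/3$, and put $\pi'=\pi-\pi''$. The Cauchy–Schwarz inequality gives $Q(\pi'^{*i})\le\sqrt{iR+1}$. The binomial formula then gives $Q(\pi^{*j})\le\sqrt{jR+1}\,(4/3)^j$. Since $4/3<\sqrt2$, we obtain $Q(\bar p)<\infty$. Finally, $\kappa\le\bar p$.

(b) We may assume $\delta\le1$. Then $\Phi=\Phi_\delta$ is increasing and convex, and $\Phi(ux)\le Cu^2\Phi(x)$ for $u\ge1$. For $1\le\tau\le b$, cover $\{1,\dots,b\}$ by $u\le3\tau$ intervals of length $l=\lfloor b/\tau\rfloor$. Since $\tau/b\le1/l$, the count $N_{B_1}(\tau)$ is bounded by a sum of $u$ variables, each distributed as $N_l^{(1)}((0,1])$. By Jensen's inequality,
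$$\mathrm E\,\Phi(N_{B_1}(\tau))\le C(1+\tau^2).$$
By monotonicity, this also holds for $\tau<1$.

Write $\bar p_b=p'+p''$, where $p'(m)=\int_0^{\sqrt b}\varphi_{b,m}\,dH_b$. By (A.3) with $x=\sqrt b$, we have $\sum_m\Phi(m)p'(m)\le C$. By (A.1), $b\|p''\|_1\to0$. Hence
$$\sum_{m>M}\sqrt{\kappa_b(m)}\le\sum_{M<m\le b}\sqrt{\bar p_b(m)}\le C\Big(\sum_{m>M}\frac1{\Phi(m)}\Big)^{1/2}+\sqrt{b\|p''\|_1},$$
which gives (4.1). ∎

**Proof of Corollary 4.4.** Let $(W_t)$ be i.i.d. uniform on $(0,1-\varepsilon)$ and independent of $(U_t)$. Put $U_t'=U_t$ if $U_t>1-\varepsilon$, and $U_t'=W_t$ otherwise. Adjoining an independent i.i.d. sequence does not increase strong mixing coefficients (Bradley, 2005, Theorem 5.1). So $(U_t')$ has uniform margins and satisfies Condition 3.1.

The value $h_m(B_t,B_{t'})$ is unchanged by this modification unless the maximum of $B_{t'}$ is at most $1-\varepsilon$. Hence the processes $s_n$ and $s_n'$ of the two series satisfy
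$$\mathrm E\|s_n-s_n'\|_1\le4\sqrt k\;\mathbb P\Big(\max_{t\le b}U_t\le1-\varepsilon\Big),$$
and the two versions of $\bar p_b$ differ in $\ell^1$ by at most twice this probability. Using $J=\lceil\log^2b\rceil$ equally spaced observations, the probability is at most
$$(1-\varepsilon)^J+J\alpha_\varepsilon(\lfloor b/J\rfloor)=o(b^{-\eta/2}).$$
The conclusions for $s_n'$ thus transfer to $s_n$. They pass to $v_n$ as in the proof of Theorem 4.1. ∎

**Proof of Corollary 4.5.** (a) The sequence $L_n^{\rm sb}$ is an average of $b$ time shifts of $L_n^{\rm db}$. By Jensen's inequality and Lemma A.3, the finite-dimensional covariance matrices of $s^{\rm sb}$ are dominated in the Loewner order by those of $s^{\rm db}$. The same then holds for $v$. This is the ordering in Theorem 4.4 of BJ; see also Zou et al. (2019).

By Anderson (1955), of two centered Gaussian vectors with ordered covariances, the one with the smaller covariance gives at least as much probability to every symmetric convex set. Apply this to the first $M$ coordinates and let $M\to\infty$.

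(b) We first show that $v$ is not almost surely zero. By the ordering just proved, it suffices to show $d^{\rm sb}_{m,m}>0$, where $m$ is the smallest support point of $\pi$. For this $m$, we have $p^{(\tau)}(m)=\pi(m)\theta\tau e^{-\theta\tau}$, and direct integration gives
$$\int_0^\infty\sum_i\psi_m(\tau,i)\,p^{(u\tau)}(i)\,d\tau=\frac{2\pi(m)u}{(1+u)^2},\qquad0\le u\le1 .$$
For $t>0$, the covariance computation in Lemma A.3 shows that, for sliding blocks, the covariance of $L_n(m)$ and $\mathbb G_n1\{N_\cdot(t)=0\}$ tends to
$$\Gamma(t)=\int_{-1}^1\int_0^\infty\operatorname{Cov}\big(\psi_m(\tau,N_0^{(\tau)}),1\{N_\xi^{(t)}=0\}\big)\,d\tau\,d\xi .$$
If $\tau\le t$, the conditional law of $N_0^{(\tau)}$ given $N_\xi^{(t)}=0$ is $p^{(|\xi|\tau)}$. By dominated convergence,
$$\lim_{t\to\infty}e^{\theta t}\Gamma(t)=2\pi(m)\int_0^1\Big\{\frac{2u}{(1+u)^2}-\frac12\Big\}du<0 .$$
The Cauchy–Schwarz inequality now gives $d^{\rm sb}_{m,m}>0$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous c.d.f. (Tsirelson, 1975). So this is true of $\|v\|_{(r)}$.

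Since $k'\to\infty$, the identically distributed variables $Y_i=\sqrt{k'}\|\hat\pi_{n,i}-\bar\pi_b\|_{(r)}$ converge in law to $\|v\|_{(r)}$. At each point, their empirical c.d.f. has variance at most $3/q_n+\alpha(n')\to0$. Replacing $\bar\pi_b$ by $\hat\pi_n$ changes each $Y_i$ by at most $\sqrt{k'/k}\,\|v_n\|_{(r)}=o_{\mathbb P}(1)$.

The empirical c.d.f. defining $\hat c_n$ therefore converges in probability to the continuous limiting c.d.f. of $\|v_n\|_{(r)}$. This proves the first assertion. Under (3.1), $\sqrt k\|\hat\pi_n-\pi\|_{(r)}$ has the same limit law, which proves the second. ∎

## 7. On linearization in total variation

This section shows that the degenerate part of the Hoeffding decomposition is negligible in $\ell^1$, even when the linear part is not tight there. The key observation is that the degenerate part has total mass zero, so only its negative part needs a bound. It is then enough to approximate the kernel from below by sums of product functions.

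**Theorem 7.1.** *Under Condition 3.1, $\mathrm E\|s_n-L_n\|_1\to0$ for every block sequence.*

**Proof.** The vector $(P_n\otimes P_n)h$ is an average of the probability vectors $h(B_t,B_{t'})$ over a set of pairs containing $D_n$. The set $D_n$ makes up a fraction of at least $1-4/k$ of these pairs. The two averages therefore differ by at most $8/k$ in $\ell^1$. Put $\Delta=(P_n-P)\otimes(P_n-P)$. Since $s_n(0)=L_n(0)=0$,
$$\|s_n-L_n\|_1\le8k^{-1/2}+\sqrt k\,\|\Delta h\|_1 .$$

*Step 1: reduction to a minorant.* Suppose that $0\le h_m^0\le h_m$, and put $\rho_m=h_m-h_m^0$. Since $\sum_mh_m=1$, we have $\sum_m\Delta h_m=0$. Thus $\|\Delta h\|_1=2\sum_m(\Delta h_m)^-$. Since $\rho_m\ge0$,
$$\Delta\rho_m\ge-(P_n\otimes P)\rho_m-(P\otimes P_n)\rho_m .$$
Using $\mathrm EP_n=P$, we obtain
$$\mathrm E\|\Delta h\|_1\le2\,\mathrm E\sum_m|\Delta h_m^0|+4\,(P\otimes P)\sum_m\rho_m.\tag{7.1}$$

*Step 2: construction of the minorant.* As $H_b$ is continuous, there are nested partitions $\mathcal D_j$, $j\ge0$, of $[0,b]$ into $2^j$ intervals of $H_b$-measure $2^{-j}$. Let $\nu_j(x)$ be the number of cells of $\mathcal D_j$ on which $N_x$ is not constant. The function $N_x$ is nondecreasing with values in $\{0,\dots,b\}$, so $\nu_j\le b$.

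For $t>0$, at most $N_x(t)$ of these cells lie in $[0,t]$. At most $2^j\mathbb P(Z_b>t)$ cells lie in $(t,b]$, and at most one cell lies in neither set. Since $\mathrm EN_{B_1}(t)\le t$ and $Z_b\le b$, inequality (A.1) with $q=3$ gives
$$P\nu_j\le t+1+2^j(Ct^{-3}+e_b/t).$$
Choosing $t=\gamma_j:=2^{j/4}+(2^je_b)^{1/2}$ yields
$$P\nu_j\le C\gamma_j.\tag{7.2}$$

Let $\chi_{D,m}(x)$ indicate that $N_x$ equals $m$ throughout the cell $D$, but not throughout any larger cell. With $J=\lceil\log_2k\rceil$ and an integer $M\ge1$, define
$$h_m^0(x,y)=1(m<M)\sum_{j=0}^J\sum_{D\in\mathcal D_j}\chi_{D,m}(x)\,1_D(z(y)).$$
This equals one if $m<M$ and $N_x$ equals $m$ throughout the cell of $\mathcal D_J$ containing $z(y)$. Otherwise it equals zero. Hence $0\le h_m^0\le h_m$. By (A.2) and (7.2),
$$(P\otimes P)\sum_m\rho_m\le\sum_{m\ge M}\bar p_b(m)+2^{-J}P\nu_J\le C\Big(\frac1M+\frac{\gamma_J}k\Big).\tag{7.3}$$

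*Step 3: the product terms.* If $\chi_{D,m}(x)=1$ for some $D\in\mathcal D_j$ with $j\ge1$, then $N_x$ is not constant on the parent of $D$. Thus
$$\sum_{D\in\mathcal D_j}\sum_m\chi_{D,m}\le2\nu_{j-1}\le2b .$$
For $j=0$, the sum is at most one. Lemma A.1 and (7.2) give
$$\mathrm E\sum_{D\in\mathcal D_j}\sum_m(\mathbb G_n\chi_{D,m})^2\le C(\gamma_j+e_b)\le C\gamma_j,\qquad\mathrm E\sum_{D\in\mathcal D_j}\{\mathbb G_n(1_D\circ z)\}^2\le C .$$
Applied to $\chi_{D,m}(x)1_D(z(y))$, the measure $\Delta$ gives $k^{-1}\mathbb G_n\chi_{D,m}\cdot\mathbb G_n(1_D\circ z)$. By the Cauchy–Schwarz inequality and $\gamma_{j+1}\ge2^{1/4}\gamma_j$,
$$\mathrm E\sum_m|\Delta h_m^0|\le\frac{C\sqrt M}k\sum_{j=0}^J\sqrt{\gamma_j}\le\frac{C\sqrt{M\gamma_J}}k.\tag{7.4}$$

Finally, take $M=\lceil K\sqrt k\rceil$ with $K\ge1$. By (7.1), (7.3) and (7.4),
$$\sqrt k\,\mathrm E\|\Delta h\|_1\le C\Big\{\Big(\frac{K\gamma_J}{\sqrt k}\Big)^{1/2}+\frac1K+\frac{\gamma_J}{\sqrt k}\Big\}.$$
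Here $\gamma_J/\sqrt k\le C(k^{-1/4}+\sqrt{e_b})\to0$. Let $n\to\infty$ and then $K\to\infty$. ∎

## Appendix A. Auxiliary lemmas

Condition 3.1 is in force. We use the following consequence of Grothendieck's inequality (Dehling, 1983). If $Y,Y'$ are random vectors with squared Euclidean norms at most $A$, then
$$\sum_j|\operatorname{Cov}(Y_j,Y_j')|\le C_0A\,\alpha(\sigma(Y),\sigma(Y')),\tag{A.0}$$
where $C_0$ is universal. The absolute values may be placed inside the sum because the signs of the $Y_j$ can be changed.

**Lemma A.1.** *Let $(f_j)$ be a finite family of nonnegative measurable functions on $[0,1]^b$ with $\sum_jf_j^2\le A$. There are numbers $\varrho_j\ge0$, independent of $k$, such that $\sum_j\varrho_j\le CAe_b/b$ and*
$$\mathrm E(\mu_1f_j)^2-5(Pf_j)^2-\varrho_j\le\mathrm E(\mathbb G_nf_j)^2\le5\,\mathrm E(\mu_1f_j)^2+\varrho_j\le5Pf_j^2+\varrho_j .$$

**Proof.** By stationarity,
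$$\mathrm E(\mathbb G_nf_j)^2=\sum_{|i|<k}(1-|i|/k)\operatorname{Cov}(\mu_1f_j,\mu_{1+|i|}f_j).$$
The term $i=0$ equals $\mathrm E(\mu_1f_j)^2-(Pf_j)^2$. The four covariances with $|i|\in\{1,2\}$ lie between $-(Pf_j)^2$ and $\mathrm E(\mu_1f_j)^2$.

Set $\varrho_j=2\sum_{i\ge3}|\operatorname{Cov}(\mu_1f_j,\mu_{1+i}f_j)|$. By Jensen's inequality, $\sum_j(\mu_if_j)^2\le A$. Then (A.0) gives $\sum_j\varrho_j\le2C_0A\sum_{i\ge3}\alpha((i-2)b)$. ∎

**Lemma A.2.** *For every $q\ge3$ there is a constant $C_q$ such that, for all $b$ and all $\tau>0$,*
$$\mathbb P(Z_b\ge\tau)\le C_q\tau^{-q}+e_b/b.\tag{A.1}$$
*Consequently, for all $x>0$,*
$$\sum_mm\,\bar p_b(m)=\mathrm EZ_b\le C,\tag{A.2}$$
$$\mathrm E\big[\min(1,Z_b/x)^2\big]\le Cx^{-2}+e_b/b.\tag{A.3}$$

**Proof.** Let $\delta=3^{-q}$. The sequence $(Z_l)$ converges in law because $\theta>0$. So there is $\tau_0\ge1$ with $\sup_l\mathbb P(Z_l\ge\tau_0)\le\delta$. With $C_q=(2\tau_0)^q$, only $2\tau_0\le\tau\le b$ needs to be considered.

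Put $G(l)=\mathbb P(\max_{t\le l}U_t\le1-\tau/b)$. Let $J$ be the largest integer with $3^J\le\tau/(2\tau_0)$. For $0\le j\le J$, we have $l_j=\lfloor b/3^j\rfloor\ge\tau_0b/\tau$, and hence $G(l_j)\le\delta$. Retaining the first and last third of a stretch of length $l_{j-1}$ gives
$$G(l_{j-1})\le G(l_j)^2+\alpha(l_j)\le\delta G(l_j)+\alpha(l_j),\qquad1\le j\le J .$$
By iteration,
$$G(b)\le\delta^{J+1}+\sum_{j=1}^J\delta^{j-1}\alpha(l_j)\le(2\tau_0/\tau)^q+e_b/b .$$
This is (A.1). The equality in (A.2) holds because $\mathrm EN_{B_1}(\tau)=\tau$ for $\tau\le b$. The remaining bounds follow by integrating (A.1), using $Z_b\le b$. ∎

**Lemma A.3.** *As $b\to\infty$, we have $\|\bar p_b-\bar p\|_1\to0$ and $\kappa_b(m)\to\kappa(m)$ for each $m\ge1$. The covariances and the finite-dimensional distributions of $L_n$ converge to those of $s$.*

**Proof.** By Pólya's theorem, $H_b\to H$ uniformly. Applied to the monotone functions $\tau\mapsto\mathbb P(N_{B_1}(\tau)\le j)$, the same theorem gives $\varphi_{b,j}(\tau)\to p^{(\tau)}(j)$ uniformly in $\tau$. Thus $\bar p_b(j)\to\bar p(j)$, and Scheffé's lemma gives convergence in $\ell^1$.

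The set $\{\tau:N_x(\tau)=j\}$ is an interval, and $N_x(\tau)=0$ if and only if $\tau\le z(x)$. Hence, for fixed $j\ge1$ and uniformly in $x$,
$$T_j(x)=\int1\{N_x(\tau)=j\}\,dH(\tau)+o(1),\qquad f_j(x):=T_j(x)+S_j(x)=\int_0^\infty\psi_j(\tau,N_x(\tau))\,d\tau+o(1).$$

Let $t_b/b\to\xi$. Use stationarity and Condition 3.1(i), with sample size $Rb$ and levels $R\tau,R\tau'$ for a large integer $R$. This gives
$$\big(N_{B_1}(\tau),N_{B_{1+t_b}}(\tau')\big)\overset d\to\big(N_0^{(\tau)},N_\xi^{(\tau')}\big).$$
The function $\sup_i|\psi_j(\cdot,i)|$ is integrable. By dominated convergence,
$$\mathrm E[T_m(B_1)T_m(B_{1+t_b})]\to K_m(\xi),\qquad\operatorname{Cov}(f_j(B_1),f_{j'}(B_{1+t_b}))\to c_{j,j'}(\xi).$$
The first limit yields $\kappa_b(m)\to\kappa(m)$.

By the second, $\operatorname{Cov}(\mu_1f_j,\mu_{1+i}f_{j'})$ tends to $c_{j,j'}(i)$ for disjoint blocks, and to $\int_0^1\int_0^1c_{j,j'}(i+y'-y)\,dy\,dy'$ for sliding blocks. Since $c_{j,j'}(\xi)=0$ for $|\xi|\ge1$, these limits sum over $i$ to $d_{j,j'}$. The lags $|i|\ge3$ contribute $O(e_b/b)$ to the covariances of $L_n$, which therefore converge as asserted.

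For asymptotic normality, we combine Bernstein's blocking with a martingale approximation in the manner of Gordin (1969). Let $f=\sum_j\lambda_jf_j$ be a finite linear combination, and put $\sigma^2=\sum\lambda_j\lambda_{j'}d_{j,j'}$. Fix an integer $u\ge2$. Divide the variables $\mu_if-Pf$ into consecutive groups of size $u+2$. For $l\le k/(u+2)$, let $Y_l$ be the sum of the first $u$ variables in group $l$. The omitted variables contribute a term to $\mathbb G_nf$ whose variance is at most $C/u+o(1)$.

Let $\mathcal F_l=\sigma(Y_1,\dots,Y_l)$ and $R_l=\mathrm E[Y_l\mid\mathcal F_{l-1}]$. For $i\ge0$, the observations determining $Y_{l+i}$ are at distance at least $(i+1)b$ from those determining $\mathcal F_{l-1}$. Thus
$$|\mathrm E[R_lR_{l+i}]|=|\mathrm E[R_lY_{l+i}]|\le C_u\alpha((i+1)b),\qquad\mathrm E\big|\mathrm E[Y_l^2\mid\mathcal F_{l-1}]-\mathrm EY_1^2\big|\le C_u\alpha(b).$$
The first bound gives $k^{-1/2}\sum_lR_l\to0$ in $L^2$.

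Put $w_u=\lim_b\mathrm EY_1^2$. The martingale differences $k^{-1/2}(Y_l-R_l)$ are uniformly $O(k^{-1/2})$. By the two bounds, the sum of their conditional variances tends in $L^1$ to $w_u/(u+2)$. The martingale central limit theorem gives
$$k^{-1/2}\sum_lY_l\overset d\to\mathcal N(0,w_u/(u+2)).$$
The covariance computation above shows that $w_u/(u+2)\to\sigma^2$ as $u\to\infty$. Hence $\mathbb G_nf\overset d\to\mathcal N(0,\sigma^2)$. ∎

**Lemma A.4.** *Let $A_l=\{2^l,\dots,2^{l+1}-1\}$ for $l\ge0$.*

*(a) For $1<r<2$ and $f\in\{T,S\}$, we have $\mathrm E\|1_{A_l}\mathbb G_nf\|_{(r)}\le C\,2^{-l(1-1/r)}$.*

*(b) For $M\ge0$, we have $\sum_{m>M}\|\mathbb G_nS_m\|_{L^2}\le C\{(M+1)^{-1/2}+\sqrt{e_b}\}$.*

*(c) There are numbers $\zeta_b(m)\ge0$, independent of $k$, with $\sum_m\zeta_b(m)\le C\sqrt{e_b}$ and*
$$\sqrt{\kappa_b(m)}-3\bar p_b(m)-\zeta_b(m)\le\|\mathbb G_nT_m\|_{L^2}\le3\sqrt{\kappa_b(m)}+\zeta_b(m).$$

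**Proof.** All coordinates $m>b$ vanish, so we may assume $2^l\le b$.

(a) We use the dyadic decomposition of Rademacher and Menshov. For $0\le i\le l$, let $\mathcal I_i$ be the partition of $A_l$ into $2^i$ intervals of equal length. Write $x(I)=\sum_{m\in I}x(m)$.

Each subinterval of $A_l$ is a disjoint union of such cells, with at most two from each $\mathcal I_i$. Disjoint subintervals use distinct cells. By the inequalities of Minkowski and Hölder,
$$\|1_{A_l}x\|_{(r)}\le2\sum_{i=0}^l\Big(\sum_{I\in\mathcal I_i}|x(I)|^r\Big)^{1/r}\le2\sum_{i=0}^l2^{i(1/r-1/2)}\Big(\sum_{I\in\mathcal I_i}x(I)^2\Big)^{1/2}.$$
Since $f$ is a probability vector with mean $\bar p_b$, Lemma A.1 and (A.2) give
$$\mathrm E\sum_{I\in\mathcal I_i}\{\mathbb G_nf(I)\}^2\le5\bar p_b(A_l)+Ce_b/b\le C2^{-l}.$$
Combining the two displays proves (a).

(b) By Markov's inequality, $\sum_{m\in A_l}S_m(x)\le\min(1,2^{-l}z(x))$. Hence (A.3) gives $\sum_{m\in A_l}PS_m^2\le C4^{-l}+e_b/b$. By Lemma A.1 and the Cauchy–Schwarz inequality,
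$$\sum_{m\in A_l}\|\mathbb G_nS_m\|_{L^2}\le C\{2^{-l/2}+(2^le_b/b)^{1/2}\}.$$
Sum over the $l$ with $2^{l+1}>M+1$ and $2^l\le b$.

(c) Apply Lemma A.1 to $T_0,\dots,T_b$. Set $\zeta_b(m)=\sqrt{\varrho_m}$ for $m\le b$, and $\zeta_b(m)=0$ otherwise. Then $\sum_m\zeta_b(m)\le\{(b+1)\sum_m\varrho_m\}^{1/2}\le C\sqrt{e_b}$. ∎

## Appendix B. Proof of Theorem 5.1

*Verification of Condition 3.1.* In Model B, summation by parts shows that the stated probabilities sum to one and that $\mathrm EL=\sum_m(2m-1)\pi(m)<\infty$. For $l\ge2$, we have $\mathbb P(\Lambda\ge l)\le e^{-l}$ in Models A and B, and $\mathbb P(\Lambda=l)\le l^{-4}$ in Model C. In all models, $F$ is continuous, $\mathrm E\Lambda^2<\infty$ and $\mathbb P(\Lambda=1)>0$.

For an aperiodic cycle length with finite second moment, the first common renewal time of two independent stationary copies has finite mean (Pitman, 1974). By the coupling inequality, its tail bounds the mixing coefficients. This gives (ii).

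For $0<y\le1$, let $R(y)$ be the number of entries of a cycle that exceed $1/y$. Then $R(y)>0$ if and only if $W<y$, and
$$1-F(1/y)=\mathrm ER(y)/\mathrm E\Lambda\ge y/\mathrm E\Lambda.\tag{B.1}$$
Given $W<y$, the ratio $W/y$ is uniform. With conditional probability tending to one as $y\to0$, we have $\Lambda=L$ in Models A and B, and $\Lambda=1$ in Model C. So, for $\sigma\in(0,1]$ and $y'/y\to\sigma$, the conditional law of $(R(y),R(y'))$ converges to a limit that depends only on $\sigma$.

Its first margin is $\pi$ in Model A and the point mass at $1$ in Model C. In Model B it is uniform on $\{1,\dots,L\}$ given $L$, and so has mass function $\sum_{l\ge m}\mathbb P(L=l)/l=\pi(m)$.

Moreover, $\mathrm ER(y)/y$ tends to a limit $1/\theta$. This is $\sum_mm\pi(m)$ in Models A and B, by dominated convergence, and $3/2$ in Model C. The level $1-\tau/n$ thus corresponds to $y\sim\theta\tau\,\mathrm E\Lambda/n$. There are $nt/\mathrm E\Lambda+o_{\mathbb P}(n)$ cycles up to time $nt$, uniformly in $t\le1$. The Poisson limit theorem for the i.i.d. cycles now gives (i), as in Rootzén (1988).

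*A lower bound for flat cycles.* Let $m\le b/4$ and $b/2<t\le3b/4$. Let $E_t$ be the event that a cycle with $W<1/b$ and length $m$ starts at time $t$, and that the $2b$ cycles on each side of it have $W>2/b$. These events are disjoint, and
$$\mathbb P(E_t)=(\mathrm E\Lambda)^{-1}\,\mathbb P(W<1/b,\Lambda=m)\,(1-2/b)^{4b}.$$
On $E_t$, for all $1\le t'\le b/2$,
$$T_m(B_{t'})\ge\mathbb P\big(b/2\le\max_{i\le b}X_i\le b\big),$$
and the right-hand side has a positive limit. Hence there is $c>0$ such that, for all large $b$ and both estimators,
$$\kappa_b(m)\ge c\,b\,\mathbb P(W<1/b,\Lambda=m),\qquad1\le m\le b/4.\tag{B.2}$$

*Part (a).* Letting $b\to\infty$ in (B.2) gives $\kappa(m)\ge c\pi(m)$. With Corollary 4.3(a), this proves the equivalence.

For the moment bound, (B.1) shows that only cycles with $W<\mathrm E\Lambda/b$ contribute to $N_b^{(1)}((0,1])$. The cycle covering time $1$ is length-biased, and its contribution $N'$ is at most $b$ and at most its length. Hence
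$$\mathrm E\Phi_0(N')\le(\mathrm E\Lambda)^{-1}\,\mathrm E[L\,b\log(e+L)]\,\mathbb P(W<\mathrm E\Lambda/b)\le\mathrm E\Phi_0(L).$$
The later cycles contribute at most a sum of $\nu$ independent copies of $L$, where $\nu$ is binomial with mean at most $\mathrm E\Lambda$ and independent of them. By convexity and $\Phi_0(\nu x)\le\nu^2\Phi_0(x)$, the $\Phi_0$-moment of this sum is at most $\mathrm E\nu^2\,\mathrm E\Phi_0(L)\le C$. Finally, $\Phi_0(x+y)\le2\Phi_0(x)+2\Phi_0(y)$.

*Part (b).* Let $Y',Y''$ be the reciprocals of the maxima of two independent copies of $(X_1,\dots,X_b)$, both independent of the series. Put $N(y)=\sum_{t=1}^b1(X_t>1/y)$. For $2\le x\le b$,
$$\sum_{m\ge x}\kappa_b(m)\le2\,\mathbb P\big(Y''\le Y',\ N(Y'')=N(Y')\ge x\big).$$
Put $a=x^{1/10}$. We split the event on the right into three cases.

First, by (B.1) and (A.1) with $q=20$,
$$\mathbb P(Y'>a/b)\le\mathbb P(Z_b\ge a/\mathrm E\Lambda)\le Cx^{-2}+e_b/b .$$

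Second, $1/X_1$ has a density bounded by $1+\mathrm EL$. So $Y'$ has a density bounded by $Cb$, and $\mathbb P(N(a/b)\ge x)\le Ca/x$. By independence, the case $Y'\le a/b$ and $Y'-Y''\le a^{-2}/b$ contributes at most $Ca^{-2}\cdot a/x=Cx^{-11/10}$.

Third, fix $y''<y'\le a/b$ with $y'-y''>a^{-2}/b$. Outside an event of probability at most $Cx^{-2}$, the following two statements hold, by the Chernoff bound and the exponential tail of $\Lambda$.

- At most $a^2$ cycles with $W<a/b$ meet $\{1,\dots,b\}$.
- The cycles covering times $1$ and $b$ are shorter than $x/a^2$.

If they hold and $N(y'')=N(y')\ge x$, then some cycle inside the block has length $\Lambda=L\ge x/a^2$, has $W<y''$, and has no index $j$ with $W/y'<j/L\le W/y''$. This forces $W(1/y''-1/y')<1/L$, and hence $W<a^4/(Lb)$. The expected number of such cycles is at most
$$a^4\,\mathrm E[L^{-1}1(L\ge x/a^2)]\le a^8x^{-2}\,\mathrm EL\le Cx^{-6/5}.$$

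Altogether, $\sum_{m\ge x}\kappa_b(m)\le Cx^{-11/10}+2e_b/b$. For $2\le2^l\le b$, the Cauchy–Schwarz inequality gives
$$\sum_{m\in A_l}\sqrt{\kappa_b(m)}\le C\{2^{-l/20}+(2^le_b/b)^{1/2}\}.$$
Summation over $l$ yields (4.1).

*Part (c).* Corollary 4.3(a) applies to a point mass. By (B.2), $\kappa_b(m)\ge c/\{2m^2\log(2b)\}$ for $2\le m\le\sqrt b$ and large $b$. Thus $\Sigma_{b,0}\ge c'\sqrt{\log b}$ for some $c'>0$ and all large $b$.

Construct a block sequence from (6.5) as in the proof of Theorem 4.2(c), now with $M=0$. Along a subsequence, $\|\mathbb G_nT\|_1>c'\sqrt{\log b}/3$ with probability at least $1/5$. By Lemma A.4(b) and Theorem 7.1, $\|s_n-\mathbb G_nT\|_1=O_{\mathbb P}(1)$. Finally, $\|s_n\|_1\le\frac32\|v_n\|_1$ by (6.3). ∎
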